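# Noisy Matrix Completion Without Regularization: Near-Optimal Guarantees for Convex Relaxation via Analytic Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuclear norm penalized least squares is known to attain the oracle error in noisy matrix completion when its penalty exceeds the spectral norm of the noise. This paper shows that, under sparse sampling, no lower bound on the penalty is needed. Consider an incoherent $n\times n$ matrix of bounded rank with arbitrary singular values, sampled at rate $p$ with $n^{\alpha}\le np\le n^{2/7}$. Every penalty between zero and the standard choice attains the minimax mean absolute error up to a factor $n^{o(1)}$. The same holds for the Euclidean error outside a vanishing fraction of rows and columns. In particular, the minimum nuclear norm matrix that fits the noisy entries *exactly* is nearly minimax optimal. The exponent $2/7$ is sharp. The solutions in question have high rank, so a low-rank nonconvex proxy cannot describe them. We instead prove a restricted isometry near the spectral edge of the noise, by resampling entries in the complex plane.

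## 1 Introduction

Let $M^\star\in\mathbb R^{n\times n}$ be a matrix of rank $r$, of which we see only the noisy entries
$$M_{ij}=M^\star_{ij}+E_{ij},\qquad (i,j)\in\Omega .$$
The standard convex estimator solves
$$\underset{Z\in\mathbb R^{n\times n}}{\text{minimize}}\quad \tfrac12\|\mathcal P_\Omega(Z-M)\|_{\rm F}^2+\lambda\|Z\|_* ,\tag{1}$$
where $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. For $\lambda=0$ we interpret (1) as its limit,
$$\underset{Z\in\mathbb R^{n\times n}}{\text{minimize}}\quad\|Z\|_*\qquad\text{subject to}\quad \mathcal P_\Omega(Z)=\mathcal P_\Omega(M).\tag{2}$$
This is the program that Candès and Recht [CR09] analyzed for noiseless data.

### 1.1 Convex relaxation: limitations of prior results

Let $p$ be the sampling rate and $\sigma$ the noise level. Chen, Chi, Fan, Ma and Yan [CCF+20] proved that (1) attains the oracle Euclidean error $\sigma\sqrt{n/p}$ for well-conditioned matrices of bounded rank. They take $\lambda$ to be a large multiple of $\sigma\sqrt{np}$, so that $\lambda>8\|\mathcal P_\Omega(E)\|$. The solution is then essentially of rank $r$, and a nonconvex algorithm can track it.

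Comparable conditions appear in [NW12, KLT11, Klo14]. The constrained program of Candès and Plan [CP10] similarly needs a tolerance of at least $\|\mathcal P_\Omega(E)\|_{\rm F}$. Each of these conditions keeps the estimator from fitting the noise. *Does the accuracy of convex relaxation actually depend on them? What happens when $\lambda$ is too small, or zero?*

### 1.2 A detour: interpolating noisy data

Sparse regression suggests a pessimistic answer. With $m$ Gaussian measurements in dimension $D$, the minimum $\ell_1$ norm interpolator has squared error of order $\sigma^2/\log(D/m)$ [WDY22]. This is far above the error of the tuned Lasso.

The usual uniform bounds are also discouraging. Fitting the noise costs a nuclear norm of about $\sigma n\sqrt{np}/2$. A ball of comparable radius contains matrices that vanish on $\Omega$ and have Frobenius norm far above the oracle error. Any proof must therefore locate the overfitted part of the solution much more precisely.

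### 1.3 Models and main results

#### 1.3.1 Models and assumptions

**Assumption 1.**

- **(a) Sampling.** Each entry is observed independently with probability $p$.
- **(b) Noise.** The $E_{ij}$ are i.i.d. and independent of $\Omega$. They have mean zero, variance $\sigma^2>0$, and sub-Gaussian norm $O(\sigma)$.
- **(c) Incoherence.** The SVD $M^\star=U\Sigma V^\top$ obeys $\|U\|_{2,\infty},\|V\|_{2,\infty}\le\sqrt{\mu r/n}$, with $r,\mu=O(1)$.

Here $\|\cdot\|_{2,\infty}$ is the largest row norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the spectral norm. We write $T=\{BV^\top+UB'^\top\}$ for the tangent space at $M^\star$. No condition is placed on the singular values or the signal-to-noise ratio.

#### 1.3.2 Theoretical guarantees: every small penalty is nearly optimal

**Theorem 1.** *Fix $\alpha,\xi,C_\lambda>0$. Suppose Assumption 1 holds and $n^\alpha\le np\le n^{2/7}$. With probability $1-o(1)$, the following hold simultaneously for all $\lambda\in[0,C_\lambda\sigma\sqrt{np}]$ and all minimizers $Z_{\sf cvx}$ of (1).*

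1. *The error obeys*
$$\frac1{n^2}\|Z_{\sf cvx}-M^\star\|_1\le n^{\xi}\frac{\sigma}{\sqrt{np}},\qquad \|\mathcal P_{T^\perp}(Z_{\sf cvx}-M^\star)\|_{\rm F}\le n^\xi\sigma\sqrt{\frac np}.\tag{3}$$
2. *There are sets $I,J$, each containing at least $n-n^{1-\xi}$ indices, such that*
$$\|(Z_{\sf cvx}-M^\star)_{I\times J}\|_{\rm F}\le n^\xi\sigma\sqrt{n/p}.$$
3. *If $\lambda\le\sigma\sqrt{np}$, then $\operatorname{rank}(Z_{\sf cvx})\ge n^{-\xi}(np)^2$.*

Three consequences are worth recording.

- *Near-optimality without tuning.* Under Gaussian noise, no estimator has worst-case mean absolute error $o(\sigma/\sqrt{np})$. Indeed, if each row of $M^\star$ is constant and equal to $\pm\sigma/\sqrt{np}$, then each sign is misidentified with constant probability. Hence (2), which has no parameters, is minimax optimal up to $n^{o(1)}$.
- *Overfitting at the oracle rate.* The solution of (2) has errors of order $\sigma$ on the observed entries. On a typical unobserved entry its error is smaller by a factor of nearly $\sqrt{np}$.
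- *Accuracy without low rank.* By part 3, the low-rank structure of the solution, on which [CCF+20] relies, is not necessary for accuracy.

#### 1.3.3 Theoretical guarantees: sharpness of the sampling range

**Theorem 2.** *Fix $\alpha,\xi>0$. Suppose Assumption 1 holds and $n^{2/7}\le np\le n^{1-\alpha}$. With probability $1-o(1)$, for all $\lambda\in[0,\sigma\sqrt{np}]$, every minimizer obeys*
$$\max\Big\{\frac1{n^2}\|Z_{\sf cvx}-M^\star\|_1,\ \frac1n\|\mathcal P_{T^\perp}(Z_{\sf cvx}-M^\star)\|_{\rm F}\Big\}\ge n^{-\xi}\sigma p^{1/5}.$$
*In particular, $\|Z_{\sf cvx}-M^\star\|_{\rm F}\ge n^{1-\xi}\sigma p^{1/5}$.*

We have $p^{1/5}>(np)^{-1/2}$ exactly when $np>n^{2/7}$. Thus (3) cannot be extended to any larger exponent. Beyond this point, more observations make the Euclidean error of (2) polynomially worse than the oracle error.

## 2 Strategy and novelty

Write $d=np$. Decreasing $\alpha$ if necessary, we may assume $n^\alpha\le d\le n^{1-\alpha}$. Set
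$$\eta=\frac{\min\{\alpha,\xi\}}{100},\qquad \delta=n^\eta\max\{d^{-1},p^{2/5}\},\qquad \beta\asymp n^{-\eta},$$
where $\beta^{-2}$ is a power of two. The symbol $\lesssim$ hides constants that depend on the fixed parameters. The symbol $\lessapprox$ also hides a constant power of $\log n$. Each lemma below holds with probability $1-o(1)$.

After changing the noise law by $n^{-\omega(1)}$ in total variation, we may assume that it is centered and bounded by $\sigma\log n$. This changes $\sigma$ by a factor $1+o(1)$. We then rescale so that $\sigma=d^{-1/2}$. In these units $\lambda=O(1)$, and the oracle error per entry is $1/d$. The entries of $W=\mathcal P_\Omega(E)$ obey
$$|w_{ij}|\le\rho:=d^{-1/2}\log n\le\sqrt\delta .$$

Define
$$A=\begin{bmatrix}0&W\\W^\top&0\end{bmatrix},\qquad H=(2+\delta)I-A .$$
Appendix A shows that $\frac\delta2I\preceq H\preceq5I$. Let $\Pi_t$ be the spectral projector of $H$ onto $[0,t]$, and let $\mathcal T=\{2^k\delta:k\ge0\}\cap(0,10)$.

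We index $2n\times2n$ matrices by row vertices $i$ and column vertices $j$. For a cell $e=(i,j)$, the entry $Q_e=Q_{ij}$ thus lies in the upper right block.

For a minimizer $Z_{\sf cvx}$, put
$$\Delta=Z_{\sf cvx}-M^\star,\qquad L=\mathcal P_T(\Delta),\qquad N=\mathcal P_{T^\perp}(\Delta),$$
$$a=n^{-2}\|\Delta\|_1,\qquad s=n^{-1}\|N\|_{\rm F},\qquad\varepsilon=\delta+a\log n .$$
The *lift* of $N$ is
$$K=\begin{bmatrix}(NN^\top)^{1/2}&N\\N^\top&(N^\top N)^{1/2}\end{bmatrix}\succeq0 .$$
It satisfies $\operatorname{tr}K=2\|N\|_*$ and $\|K\|_{\rm F}=2ns$. Incoherence gives $\|L\|_1+\|N\|_1\lesssim n^2a$.

### 2.1 The cost of fitting pure noise

By duality, every matrix that agrees with $W$ on $\Omega$ has nuclear norm at least $\|W\|_{\rm F}^2/\|W\|$, and $\|W\|\approx2$. The first lemma, proved in Appendix B, shows that this bound is nearly attained.

**Lemma 1.** *There is a matrix $N^\sharp$ with $\mathcal P_\Omega(N^\sharp)=W$ and $\|N^\sharp\|_*\le\frac12\|W\|_{\rm F}^2+O(\delta n)$.*

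### 2.2 Localization at the spectral edge

Lemma 1 leaves a minimizer very little slack, which forces $K$ to concentrate near the top of the spectrum of $A$. Such a matrix is strongly correlated with $w_e$ on observed cells. We remove this correlation by using the *corrected entries*
$$c_e(Q)=Q_{ij}-w_e(Q_{ii}+Q_{jj})+w_e^2Q_{ji},\qquad e=(i,j)\in\Omega .$$
For an array $x$, write
$$\|x\|_{\rm in}=\frac1{pn^2}\sum_{e\in\Omega}|x_e|,\qquad \|x\|_{\rm out}=\frac1{(1-p)n^2}\sum_{e\notin\Omega}|x_e| .$$

**Lemma 2 (Localization).** *Let $\theta=(1-\lambda/2)_+$. Uniformly over $\lambda=O(1)$ and over all minimizers,*
$$\operatorname{tr}K+\|\mathcal P_\Omega(\Delta)\|_{\rm F}^2\lesssim n,\qquad \|L\|_{\rm F}\lesssim n/\sqrt d,\tag{4}$$
$$\langle H,K\rangle\lesssim\varepsilon n,\qquad \sum_{k=1}^{2n}\Big|K_{kk}-\frac\theta2\Big|\lesssim n\sqrt\varepsilon,\qquad \|c(K)+L\|_{\rm in}\lesssim\sqrt{\varepsilon/d}.\tag{5}$$

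The proof is in Appendix C.

### 2.3 A restricted isometry near the edge

The last bound in (5) says that the corrected error is small on $\Omega$. We need to transfer this to the unobserved cells.

**Lemma 3 (Edge isometry).** *Let $t_0\in\mathcal T$ and $L\in T$. Let $Q=\sum_{t\in\mathcal T,\,t\ge t_0}Q_t$, where $Q_t=\Pi_tQ_t\Pi_t$. Uniformly over all such choices,*
$$\Big|\|c(Q)+L\|_{\rm in}-\|Q+L\|_{\rm out}\Big|\lessapprox\frac\beta n\sum_t\|Q_t\|_{\rm F}+\frac{1}{\beta t_0^{1/4}\sqrt d}\Big(\frac1n\sum_tt^{3/4}\|Q_t\|_*+\frac{\|L\|_1}{n^2}\Big).$$

At a single scale $t$, the nuclear norm term improves on the usual uniform bound by a factor of about $\sqrt t$.

Ordinary symmetrization does not apply here, because $\Pi_t$ depends on $\Omega$. We replace a small fraction of both observed and unobserved entries by random points on a circle in $\mathbb C$, drawn from harmonic measure. This has two effects:

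- The replaced cells reveal little about whether they were observed, so symmetrization becomes possible.
- Holomorphic functions of the entries keep their expectations. These include products of resolvents.

Appendix D gives the details.

### 2.4 From absolute error to Euclidean error

Approximate eigenvectors of $A$ cannot be sparse. Appendix E turns this fact into a reverse Hölder inequality.

**Lemma 4.** *Every $N\in\mathbb R^{n\times n}$, with lift $K$, obeys $\|N\|_{\rm F}\lessapprox n^{-1}\|N\|_1+\langle H,K\rangle$.*

### 2.5 Proof of Theorem 1

Here $\delta=n^\eta/d$. Write $K=\sum_l\kappa_lf_lf_l^\top$ with orthonormal $f_l$, and set $h_l=f_l^\top Hf_l$. For $t\in\mathcal T$, let $K_t$ collect the terms for which $t$ is the smallest element of $\mathcal T$ with $h_l\le t$. These terms have $h_l\ge t/2$. By (4) and (5),
$$\operatorname{tr}K_t\lesssim n\min\{1,\varepsilon/t\}\le n(\varepsilon/t)^{3/4}.\tag{6}$$

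Let $t^+=\min\{\beta^{-2}t,\max\mathcal T\}$. We decompose
$$K=Q^\flat+\sum_{t\in\mathcal T}\ \sum_{u\in\mathcal T,\,u>t^+}Q_{t,u},$$
where
$$Q^\flat=\sum_t\Pi_{t^+}K_t\Pi_{t^+},\qquad Q_{t,u}=\Pi_uK_t\Pi_u-\Pi_{u/2}K_t\Pi_{u/2}.$$

*The remainder terms.* In any unitarily invariant norm, $Q_{t,u}$ is at most twice $(I-\Pi_{u/2})K_t$. Also $\|(I-\Pi_{u/2})f_l\|_2^2\le2h_l/u$. Hence
$$\|Q_{t,u}\|_{\rm F}\lesssim\sqrt{t/u}\,\|K\|_{\rm F}\lesssim\beta ns,$$
$$\|Q_{t,u}\|_*\lesssim\sum_l\kappa_l\sqrt{h_l/u}\le\sqrt{\operatorname{tr}K\,\langle H,K\rangle/u}\lesssim n\sqrt{\varepsilon/u}.$$
Apply Lemma 3 to each $Q_{t,u}$, with $t_0=u$ and $L=0$. Summing over the $O(\log^2n)$ pairs gives
$$\|K-Q^\flat\|_{\rm out}+\|c(K-Q^\flat)\|_{\rm in}\lessapprox\beta s+\beta^{-1}\sqrt{\varepsilon/d}.\tag{7}$$

*The main term.* Apply Lemma 3 to $Q^\flat$ and $L$, with $t_0=\delta$. Using (6), $1/d\le\delta$ and $d^{-1/4}\le\beta^2$, we get
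$$\|Q^\flat+L\|_{\rm out}\lessapprox\|c(Q^\flat)+L\|_{\rm in}+\beta(s+a)+\beta^{-3}\varepsilon^{3/4}\delta^{1/4}.\tag{8}$$

*Closing the argument.* By (4), the observed cells contribute $O(\sqrt d/n)=O(\delta)$ to $a$. Since $K_e+L_e=\Delta_e$, combining (5), (7) and (8) yields
$$a\lessapprox\beta^{-3}\varepsilon^{3/4}\delta^{1/4}+\beta(s+a).$$
Lemma 4 and (5) give $s\lessapprox\varepsilon$. By the definition of $\varepsilon$,
$$\varepsilon\lessapprox\beta^{-3}\varepsilon^{3/4}\delta^{1/4}+\beta\varepsilon .$$
The last term can be absorbed, so $\varepsilon\lessapprox\beta^{-12}\delta$. Therefore $a+s\le n^{14\eta}/d$, which proves (3).

For part 2, write $L=BV^\top+UB'^\top$ with $B=(I-UU^\top)\Delta V$ and $B'=\Delta^\top U$. By incoherence, the row norms of $B$ sum to $O(n^{3/2}a)$, and likewise for $B'$. Delete the $\lfloor n^{1-\xi}\rfloor$ largest rows of each. The remaining rows have Frobenius norm $O(n^{1+\xi/2}a)$. Adding $\|N\|_{\rm F}=ns$ proves the claim.

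For part 3, we have $\theta\ge1/3$, so (5) gives $\|N\|_*\gtrsim n$. Thus
$$\operatorname{rank}(Z_{\sf cvx})\ge\operatorname{rank}(N)\ge\|N\|_*^2/\|N\|_{\rm F}^2\gtrsim s^{-2}.\qquad\blacksquare$$

### 2.6 Proof of Theorem 2

Now $\delta=n^\eta p^{2/5}$ and $\sigma=d^{-1/2}\le p^{1/5}$. If $a\ge p^{2/5}$, then $a\ge\sigma p^{1/5}$ and we are done.

Otherwise $\varepsilon\lesssim\delta$. Since $\theta\ge1/3$, (5) gives $\operatorname{tr}K\gtrsim n$ and $\langle H,K\rangle\lesssim\delta n$. Hence $\langle\Pi_{C\delta},K\rangle\gtrsim n$ for a large constant $C$. By (10) below, $\operatorname{tr}\Pi_{C\delta}\lesssim n\delta^{3/2}$. The Cauchy–Schwarz inequality now gives
$$s\gtrsim n^{-1/2}\delta^{-3/4}=n^{-3\eta/4}\sigma p^{1/5}.\qquad\blacksquare$$

## 3 Prior art

The closest work is [CCF+20]. It gives stronger conclusions, including $\ell_\infty$ bounds, but needs a large penalty, a bounded condition number and sufficient signal strength. Yang and Ma [YM23] remove the need to know $\sigma$ by using a square-root loss. Their effective penalty still dominates the noise. Recent work on the optimal sample size of (2) concerns noiseless data [Har26, YCT+26]. McRae and Zhang [MZ26] allow small penalties in rank-constrained matrix sensing under restricted isometry, with an error that grows with the search rank.

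Benign overfitting in linear regression was characterized in [BLLT20]. General norms under Gaussian designs are treated in [KZSS21, CLG22], and consistency for Gaussian matrix sensing in [ZDKS23]. From this literature we borrow the comparison of the estimator with "signal plus interpolated noise". We know of no published near-oracle guarantee for (2) under entry sampling.

Several of our tools have precedents.

- The correction in $c_e$ is the Onsager term of the cavity method [MPV87].
- Primal witnesses built from the spectral edge appear in [MS16].
- The resampling in Appendix D combines ghost-sample symmetrization with analytic martingales, familiar from Banach space theory [Gar88].
- Appendix E adapts the treatment of compressible vectors in [BR17].

## 4 Discussion

Under sparse sampling, convex relaxation stays nearly optimal however little it is regularized. Several questions remain.

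- *Exceptional rows.* Our Euclidean bound omits a vanishing fraction of rows and columns. On these we have only (3) and (4). We have not proved the oracle rate for the full Frobenius norm or for the $\ell_\infty$ norm.
- *Smaller samples and larger ranks.* The proof needs polynomially large $np$ and bounded $r,\mu$, and it loses a factor $n^{o(1)}$.
- *Denser sampling.* We expect the rate $\sigma p^{1/5}$ in Theorem 2 to be attained, but have proved only the lower bound.

## A Preliminaries

### A.1 Standard estimates

The following hold with probability $1-o(1)$.

- Every row and column has between $d/2$ and $2d$ observed entries.
- Every row and column of $W$ has squared norm $1+O(\sqrt\delta)$.
- $\|W\circ W-n^{-1}\mathbf 1\mathbf 1^\top\|\le\sqrt\delta$ and $\|\mathcal P_T(W)\|_\infty\lesssim n^{-1}\log n$, where $\circ$ is the entrywise product.
- The matrix $\Gamma=\mathcal P_\Omega(\mathbf 1\mathbf 1^\top)-p\mathbf 1\mathbf 1^\top$ obeys $\|\Gamma\|\lesssim\sqrt d$ [BH16].
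- $\|\mathcal P_T\mathcal P_\Omega\mathcal P_T-p\mathcal P_T\|\le p/2$ [CR09, Theorem 4.1].

The first three items follow from the scalar and matrix Bernstein inequalities.

We also use three results for matrices of dimension $O(n)$.

- *Random submatrices* [Tro08]. Let $O$ be a fixed symmetric matrix, and let $\mathcal N$ contain each index independently with probability $p$. With probability at least $1-n^{-10}$,
$$\|O_{\mathcal N\mathcal N}\|\lesssim\|O\|_\infty\log n+\sqrt{p\log n}\,\|O\|_{2,\infty}+p\|O\|.\tag{9}$$
- *Freedman's inequality* [Tro11]. Suppose a matrix martingale has increments of norm at most $b$, and both predictable quadratic variations have norm at most $v$. Then it ever moves by more than $x$ with probability at most $O(n)\exp(-cx^2/(v+bx))$.
- *Gaussian series* [Tro12]. For independent standard Gaussians $g_e$,
$$\mathbb E\Big\|\sum_eg_eB_e\Big\|\lesssim\sqrt{\log n}\,\max\Big\{\Big\|\sum_eB_eB_e^*\Big\|,\Big\|\sum_eB_e^*B_e\Big\|\Big\}^{1/2}.$$

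### A.2 The resolvent near the edge

Let $R(z)=(zI-A)^{-1}$ and $m(z)=(z-\sqrt{z^2-4})/2$. The entries of $W$ are i.i.d. and centered, have variance $1/n$, and are bounded by $\rho$. We use the local Marchenko–Pastur law for such matrices ([DY18, Lemma 3.11]; see also [HLS19]), written in terms of $A$.

**Fact.** *There is $c>0$ such that, for each fixed $\gamma>0$, with probability $1-o(1)$,*
$$\|W\|\le2+n^\gamma(d^{-1}+n^{-2/3}),\qquad \|R(z)-m(z)I\|_\infty\le n^\gamma\big(d^{-1/2}+(n\operatorname{Im}z)^{-1/2}\big),$$
*uniformly over $|z-2|\le c$ with $\operatorname{Im}z\ge n^{-1/2}$.*

Take $\gamma=\eta/10$, and note that $\delta\ge n^{\eta-2/7}$. Then $\|W\|\le2+\delta/2$. Moreover, the second error is $O(n^{-\eta/4}\sqrt\delta)$ whenever $\operatorname{Im}z\ge n^{-\eta/4}\delta$.

For $t\in[\delta,10]$, put $G_t=R(2+t)$, so that $G_\delta=H^{-1}$. When $t\le c/2$, the spectral theorem gives
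$$(G_t^2)_{kk}\lesssim t^{-1}|\operatorname{Im}R_{kk}(2+\mathrm it)|\lesssim t^{-1/2}.$$
For larger $t$ the final bound is trivial. Since $\|G_t^{-1}\Pi_t\|\le2t$, we obtain
$$\|G_t\|\lesssim t^{-1},\qquad\|G_t\|_{2,\infty}\lesssim t^{-1/4},\qquad\operatorname{tr}\Pi_t\lesssim nt^{3/2}.\tag{10}$$

By (10), the entries of $G_t$ and $R(2+t+\mathrm iy)$ differ by $O(yt^{-1/2})$. The same holds for the corresponding values of $m$. Take $y=n^{-\eta/4}t$ and use $m(2+t)=1-\sqrt t+O(t)$. This gives
$$\|G_t-m(2+t)I\|_\infty\lesssim n^{-\eta/4}\sqrt t\quad(t\le c/2),\qquad\|G_t-I\|_\infty\lesssim\sqrt t\quad(t\le10).\tag{11}$$

### A.3 Changing one cell

For a complex $n\times n$ array $\zeta$, define $G_t(\zeta)$ by substituting $\zeta$ for $W$ in $A$. We keep the plain transpose, so $G_t(\zeta)$ is complex symmetric and holomorphic in $\zeta$. Call $\zeta$ *$\kappa$-regular at scale $t$* if
$$\|\zeta\|_\infty\le2\rho,\qquad\|G_t(\zeta)\|\le\kappa t^{-1},\qquad\|G_t(\zeta)\|_{2,\infty}\le\kappa t^{-1/4}.$$
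By (10), $W$ is $\kappa_0$-regular at all scales, for a constant $\kappa_0\ge1$.

Suppose $\zeta$ is $O(1)$-regular, and $\tilde\zeta$ differs from it only in the cell $e=(i,j)$, with $|\tilde\zeta_e|\le2\rho$. Since $\rho t^{-1/4}=o(1)$, the Woodbury identity gives
$$G_t(\tilde\zeta)=G_t(\zeta)+G_t(\zeta)\,\Lambda\,G_t(\zeta),\qquad\|\Lambda\|\lesssim\rho.\tag{12}$$
Here $\Lambda$ is supported on $\{i,j\}^2$ and is holomorphic in $\tilde\zeta_e$ on the closed disc. The change has norm $O(\rho t^{-1/2})$, so the regularity constant grows by $o(1)$.

We write $\zeta^e$ for $\zeta$ with cell $e$ set to zero. By (11) and (12),
$$\|G_t(W^e)-I\|_\infty\lesssim\sqrt t.\tag{13}$$

## B Proof of Lemma 1

Write $G=G_\delta$. We show that a multiple of $G^3$ nearly fits $W$, and then repair the fit.

**Step 1: local Gram matrices.** Fix a row $i$. Let $\mathcal N$ be its set of observed columns and $w$ its vector of observed entries. For $t\in\{\delta,2\delta,3\delta\}$, let $G_t^{(i)}$ be the resolvent with vertex $i$ deleted. It is independent of row $i$, and
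$$(G^{(i)}_t)_{kl}=(G_t)_{kl}-(G_t)_{ki}(G_t)_{il}/(G_t)_{ii}.$$
It therefore satisfies the resolvent bounds in (10) and (11).

Apply (9) to the column block of $G^{(i)}_t-m(2+t)I$. Since $p\le\delta^{5/2}$, we get $(G_t^{(i)})_{\mathcal N\mathcal N}=m(2+t)I+o(\sqrt\delta)$ in spectral norm, for all $i$. The Schur complement formula then gives
$$(G_t)_{\mathcal N\mathcal N}=m(2+t)I+m(2+t)^3ww^\top+o(\sqrt\delta).$$

Take second differences in $t$. The second difference of $m$ is $(2\sqrt2-1-\sqrt3+o(1))\sqrt\delta$, which is positive. That of the convex function $m^3$ is nonnegative. Also
$$G_\delta-2G_{2\delta}+G_{3\delta}=2\delta^2G_\delta G_{2\delta}G_{3\delta}\preceq2\delta^2G^3 .$$
Hence $(G^3)_{\mathcal N\mathcal N}\succeq c\delta^{-3/2}I$. Together with (10), this shows $\operatorname{tr}G^3\asymp n\delta^{-3/2}$.

Set $K^\sharp=c_0G^3$ with $c_0=n/\operatorname{tr}G^3\asymp\delta^{3/2}$, and let $D_k=K^\sharp_{kk}$. Then
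$$D_k\lesssim1,\qquad 0\le(HK^\sharp)_{kk}\lesssim\delta,\qquad K^\sharp_{\mathcal N\mathcal N}\succeq cI.\tag{14}$$
The two diagonal blocks of $K^\sharp$ have equal trace. So $D_k$ has average $1/2$ over the rows, and also over the columns.

**Step 2: approximate fit.** Fix $e=(i,j)\in\Omega$. Put $G_e=G_\delta(W^e)$ and $V_e=\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top$. The resolvent identity gives
$$G^3-G_e^3=w_e\sum_{k=1}^3G_e^kV_eG^{4-k}.$$
For both $G$ and $G_e$, the entries of the second and third powers are $O(\delta^{-1/2})$ and $O(\delta^{-3/2})$. In particular, $(G_e^3)_{ii}=(G^3)_{ii}+O(\delta^{-1})$. Reading off the $(i,j)$ entry and using (11) and (13), we get
$$K^\sharp_{ij}=r_e+w_e\big(D_i+D_j+O(\sqrt\delta)\big),\qquad r_e=c_0(G_e^3)_{ij}.\tag{15}$$

Let $\mathbb 1_e$ indicate the event $\|G_e^3\|_{\rm F}^2\le Cn\delta^{-9/2}$. By regularity, $\mathbb 1_e=1$ for every $e$ with probability $1-o(1)$. The matrix $G_e$ is independent of cell $e$, and it equals $G$ when $e\notin\Omega$. Therefore
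$$\mathbb E\sum_{e\in\Omega}\mathbb 1_e\,(G_e^3)_{ij}^2=\frac p{1-p}\,\mathbb E\sum_{e\notin\Omega}\mathbb 1_e\,(G^3)_{ij}^2\lesssim pn\delta^{-9/2}.$$
Since $p=o(\delta^{5/2})$, Markov's inequality gives $\sum_{e\in\Omega}r_e^2\le\delta n$.

Substitute (15) into $(HK^\sharp)_{ii}=(2+\delta)D_i-\sum_jw_{ij}K^\sharp_{ij}$. This yields
$$D_i=\sum_jw_{ij}^2D_j+\sum_jw_{ij}r_{ij}+O(\sqrt\delta).$$
The bound on $W\circ W$ now implies $\sum_i(D_i-\frac12)^2\lesssim\delta n$, and likewise for columns. Returning to (15),
$$\sum_{e\in\Omega}(K^\sharp_e-w_e)^2\lesssim\delta n .$$

**Step 3: exact fit.** Write $K^\sharp=FF^\top$ with $F=[X;Y]$. By the last bound in (14), we can solve $\mathcal P_\Omega((X+\dot X)Y^\top)=W$ row by row, with $\|\dot X\|_{\rm F}^2\lesssim\delta n$.

Put $N^\sharp=(X+\dot X)Y^\top$ and $\tilde F=[X+\dot X;Y]$. Then
$$(2+\delta)\|\tilde F\|_{\rm F}^2-2\|W\|_{\rm F}^2=\langle H,\tilde F\tilde F^\top\rangle\le2\langle H,K^\sharp\rangle+10\|\dot X\|_{\rm F}^2\lesssim\delta n .$$
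The lemma follows from $\|N^\sharp\|_*\le\frac12\|\tilde F\|_{\rm F}^2$. $\blacksquare$

## C Proof of Lemma 2

Write $Z_{\sf cvx}=XY^\top$ with $X^\top X=Y^\top Y$. Optimality provides a matrix $S$ supported on $\Omega$ such that
$$\|S\|\le1,\qquad SY=X,\qquad S^\top X=Y,\qquad\mathcal P_\Omega(\Delta)=W-\lambda S.$$
This also holds for $\lambda=0$. In that case, squared residuals divided by $\lambda$ are read as zero.

Put $X_\perp=(I-UU^\top)X$, $Y_\perp=(I-VV^\top)Y$, $F=[X_\perp;Y_\perp]$ and $J=U^\top X-V^\top Y$. Then $N=X_\perp Y_\perp^\top$ and
$$\|Z_{\sf cvx}\|_*=\|M^\star\|_*+\langle UV^\top,L\rangle+\tfrac12\|F\|_{\rm F}^2+\tfrac12\|J\|_{\rm F}^2 .$$
Let $S^\sharp=W/\max\{\lambda,2\}$, so that $(1-\theta)W=\lambda S^\sharp$. Comparing $Z_{\sf cvx}$ with $M^\star+\theta N^\sharp$ gives
$$\frac{\|W-\mathcal P_\Omega\Delta\|_{\rm F}^2}{2\lambda}+\frac{\|F\|_{\rm F}^2+\|J\|_{\rm F}^2}2+\langle UV^\top,L\rangle\le\frac\lambda2\|S^\sharp\|_{\rm F}^2+\frac\theta2\|W\|_{\rm F}^2+O(\delta n).\tag{16}$$

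### C.1 Proof of (4)

Let $\omega=1+\|L\|_{\rm F}/n$. By (16),
$$\|\mathcal P_\Omega\Delta\|_{\rm F}^2+\|F\|_{\rm F}^2+\|J\|_{\rm F}^2\lesssim\omega n.\tag{17}$$

Let $D_k$ now denote the squared norm of row $k$ of $F$. Write $L=BV^\top+UB'^\top$ as in Section 2.5, so that $B=X_\perp Y^\top V$. The optimality conditions give
$$X_\perp=SY_\perp+(SV-U)V^\top Y-UJ .$$
Multiply by $X_\perp^\top$, substitute $N=\Delta-L$, and take diagonal entries:
$$D_i=(S\Delta^\top)_{ii}-\langle U_i,(B+SB')_i\rangle-(UJX_\perp^\top)_{ii}.$$
The first term is at most $\sum_jS_{ij}w_{ij}\le2$. The last is at most $D_i/2+O(\omega)$ in absolute value. Hence
$$D_i\lesssim\omega+n^{-1/2}\|(B+SB')_i\|_2 .$$
Columns are treated symmetrically. For a suitable constant $C_1$, it follows that
$$\sum_{k:\,D_k>C_1\omega}D_k^2\lesssim\|L\|_{\rm F}^2/n.\tag{18}$$

Let $v$ be a column of $V$, and let $C_2\ge C_1$ be a large constant. In the next two estimates, implied constants do not depend on $C_2$. Since $v^\top Y_\perp=0$,
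$$(\mathcal P_\Omega(N)v)_i=\big\langle(X_\perp)_i,\ (\Gamma\operatorname{diag}(v)Y_\perp)_i\big\rangle .$$
Thus the rows with $D_i\le C_2\omega$ contribute $O(C_2\omega^2d)$ to $\|\mathcal P_\Omega(N)v\|_2^2$.

For the other rows, use $(\mathcal P_\Omega(N)v)_i^2\lesssim pD_i\sum_{j:(i,j)\in\Omega}D_j$. Put $h_i=D_i\mathbb 1\{D_i>C_2\omega\}$ and $h'_j=D_j\mathbb 1\{D_j>C_1\omega\}$. Then $\|h\|_1\le\|h\|_2^2/(C_2\omega)$, and (17) and (18) give
$$\sum_{(i,j)\in\Omega}h_iD_j\le2C_1\omega d\|h\|_1+p\|h\|_1\|h'\|_1+\|\Gamma\|\|h\|_2\|h'\|_2\lesssim p\big(C_2^{-1}+d^{-1/2}\big)\|L\|_{\rm F}^2 .$$

The same estimates apply to $U^\top\mathcal P_\Omega(N)$. The isometry on $T$ therefore yields
$$p^2\|L\|_{\rm F}^2\lesssim\|\mathcal P_T\mathcal P_\Omega\Delta\|_{\rm F}^2+\|\mathcal P_T\mathcal P_\Omega N\|_{\rm F}^2\lesssim C_2\omega^2d+p^2\big(C_2^{-1}+d^{-1/2}\big)\|L\|_{\rm F}^2 .$$
For large $C_2$ this gives $\|L\|_{\rm F}\lesssim\omega n/\sqrt d$. Hence $\omega\lesssim1$. Since $\operatorname{tr}K\le\|F\|_{\rm F}^2$, (4) follows from (17).

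### C.2 Proof of (5)

Put $\Xi=\mathcal P_\Omega(\Delta)-\theta W$, so that $W-\mathcal P_\Omega\Delta=\lambda S^\sharp-\Xi$. Expanding the square in (16) gives
$$\frac{\|\Xi\|_{\rm F}^2}{2\lambda}+\|N\|_*-\langle S^\sharp,N\rangle\le O(\delta n)+\langle\mathcal P_T(S^\sharp)-UV^\top,L\rangle\lesssim\varepsilon n .$$
The last step uses the entrywise bounds on $\mathcal P_T(W)$ and $UV^\top$. On the other hand,
$$\|N\|_*-\langle S^\sharp,N\rangle\ge\frac{\langle H,K\rangle-\delta\operatorname{tr}K}{2\max\{\lambda,2\}} .$$
Hence $\|\Xi\|_{\rm F}^2+\langle H,K\rangle\lesssim\varepsilon n$.

On $\Omega$ we have $N=\theta W+\Xi-L$. Therefore
$$(2+\delta)K_{ii}=(HK)_{ii}+\theta\sum_jw_{ij}^2+(W\Xi^\top)_{ii}-(WL^\top)_{ii}.$$
The three matrices on the right satisfy
$$\|HK\|_*\lesssim\sqrt{\langle H,K\rangle\operatorname{tr}K},\qquad\|W\Xi^\top\|_*\le\|W\|_{\rm F}\|\Xi\|_{\rm F},\qquad\|WL^\top\|_*\lesssim\|L\|_{\rm F}.$$
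Each bound is $O(n\sqrt\varepsilon)$. The nuclear norm dominates the $\ell_1$ norm of the diagonal. With the analogous identity for columns, this proves the second claim of (5).

Finally,
$$c_e(K)+L_e=\Xi_e+w_e(\theta-K_{ii}-K_{jj})+w_e^2K_{ij}.$$
Sum absolute values over $\Omega$. Each row and column of $W$ has $\ell_1$ norm $O(\sqrt d)$, and $2|K_{ij}|\le K_{ii}+K_{jj}$. The sum is therefore $O(n\sqrt{\varepsilon d}+n)$. Dividing by $nd$ proves the third claim. $\blacksquare$

## D Proof of Lemma 3

Fix $t_0$ and set $\pi=\beta^2\sqrt{t_0}/\log^4n$. Scales $t$ range over $\mathcal T\cap[t_0,10)$, and "regular" means regular at all these scales. We write $\mathbb E_*$ for expectation given the data.

### D.1 Analytic resampling

Declare each cell *active* independently with probability $\pi_e$, where
$$\pi_e=\pi\quad(e\in\Omega),\qquad\pi_e=\frac{\pi p}{1-p}\quad(e\notin\Omega).$$
For an inactive cell, set $\zeta_e=\zeta_e'=w_e$. For an active cell, draw $\zeta_e$ and $\zeta'_e$ independently from the harmonic measure on $\{|z|=2\rho\}$ seen from $w_e$. Recall that $w_e=0$ off $\Omega$.

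This measure has density $P_{w_e}\in[\frac13,3]$ with respect to the uniform law, and $P_0=1$. Every function $f$ holomorphic on the closed disc has mean $f(w_e)$ under it.

### D.2 Stability of the resolvents

Generate the active set as follows. Let $\nu_e=-\log(1-\pi_e)$ and $\nu=\sum_e\nu_e$. Draw a Poisson($\nu$) number of i.i.d. cells with probabilities $\nu_e/\nu$. Starting from $W$, resample a cell the first time it is drawn. Stop as soon as the current array $\tilde\zeta$ violates, at some scale, one of
$$\|G_t(\tilde\zeta)-G_t\|\le\beta t^{-1},\qquad\|G_t(\tilde\zeta)-G_t\|_{2,\infty}\le\beta t^{-1/4}.\tag{19}$$
Up to and including the stopping step, the array is $2\kappa_0$-regular.

By (12) and the mean value property, the stopped resolvent is a martingale. Let $G$ be its current value. The increment $D$ caused by cell $(i,j)$ obeys
$$\|D\|\lesssim\rho t^{-1/2},\qquad DD^*\preceq C\rho^2t^{-1/2}\,G(\mathbf e_i\mathbf e_i^\top+\mathbf e_j\mathbf e_j^\top)G^*,$$
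and the analogous bound holds for $D^*D$.

The rates $\nu_e$ at any one vertex sum to $O(\pi d)$. There are at most $2\nu$ draws, except with probability $e^{-c\nu}$. Moreover,
$$\pi d\rho^2t^{-1/2}\le\beta^2/\log^2n .$$
The predictable quadratic variations are thus $O(\beta^2t^{-2}/\log^2n)$ for the matrix and $O(\beta^2t^{-1/2}/\log^2n)$ for each row. The increments are polynomially smaller than both thresholds in (19). By Freedman's inequality, the process stops early with probability at most $n^{-20}$.

### D.3 Surrogates for the corrected entries

Let $\Theta=(\Theta_t)$ be a family of matrices. For $e=(i,j)$, define
$$\psi_e(\zeta;\Theta)=\sum_t\big[G_t(\zeta^e)\Theta_tG_t(\zeta^e)\big]_{ij}$$
if $\zeta^e$ is $3\kappa_0$-regular, and $\psi_e=0$ otherwise. This quantity does not depend on $\zeta_e$.

Given $Q$ as in the lemma, take $\Theta_t=G_t^{-1}Q_tG_t^{-1}$. Then
$$\|\Theta_t\|_*\le4t^2\|Q_t\|_*,\qquad|\psi_e|\lesssim\sum_t\|Q_t\|_* .$$
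Write $q_e=\psi_e(\zeta;\Theta)$ and $q'_e=\psi_e(\zeta';\Theta)$. Given the data and the sequence of drawn cells, these two variables are i.i.d. Let $\bar q_e$ be their common conditional mean. Let $\mathcal R$ denote the right side of the inequality in Lemma 3.

*Observed cells.* Before stopping, $\psi_e$ is holomorphic in the entry being resampled. Its stopped version is therefore a martingale, even conditionally on the sequence of drawn cells. Hence
$$\mathbb E_*|\bar q_e-\psi_e(W;\Theta)|\lesssim n^{-20}\sum_t\|Q_t\|_* .$$
By the resolvent identity and (13),
$$G_t(W^e)\mathbf e_i=G_t(\mathbf e_i-w_e\mathbf e_j+y),$$
where $y$ is supported on $\{i,j\}$ and $\|y\|_2\lesssim\rho\sqrt t$. The same holds with $i$ and $j$ exchanged. Thus
$$|\psi_e(W;\Theta)-c_e(Q)|\lesssim\sum_t\rho\sqrt t\sum_{k,l\in\{i,j\}}|(Q_t)_{kl}| .$$
Summed over $e\in\Omega$, the inner sum is $O(d\|Q_t\|_*)$. This follows from the degree bound for rank-one matrices, and then in general from the SVD. We conclude that
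$$\mathbb E_*\|\bar q-c(Q)\|_{\rm in}\lessapprox\mathcal R.\tag{20}$$

*Unobserved cells.* If (19) holds for $\zeta$, then
$$G_t(\zeta)\Theta_tG_t(\zeta)=(I+Y_t)Q_t(I+Y_t)^\top,\qquad Y_t=(G_t(\zeta)-G_t)G_t^{-1}\Pi_t .$$
Since $\|Y_t\|\le2\beta$, this matrix is within $O(\beta\|Q_t\|_{\rm F})$ of $Q_t$ in Frobenius norm.

For $e\notin\Omega$, the variable $q_e$ is independent of whether $e$ is active. The cell is inactive with probability at least $1/2$, and in that case $\zeta^e=\zeta$. Therefore
$$\mathbb E_*\|q-Q\|_{\rm out}\lesssim\mathcal R.\tag{21}$$

### D.4 Exchanging observed and unobserved cells

In this step $(\Theta,L)$ ranges over the deterministic set
$$\mathcal B=\Big\{\frac1n\sum_tt^{-5/4}\|\Theta_t\|_*+\frac{\|L\|_1}{n^2}\le1,\ L\in T\Big\}.$$
Let $\ell_e$ be either of the linear functionals
$$\psi_e(\zeta;\Theta)+L_e\qquad\text{or}\qquad\psi_e(\zeta;\Theta)-\psi_e(\zeta';\Theta).$$
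For each active cell, define
$$\chi_e=\frac{\mathbb 1\{e\in\Omega\}}{P_{w_e}(\zeta_e)P_{w_e}(\zeta_e')}-\mathbb 1\{e\notin\Omega\} .$$
Since $\ell_e$ does not depend on the resampling of cell $e$,
$$\mathbb E_*\sum_{e\text{ active}}\chi_e|\ell_e|=\pi nd\,\big(\mathbb E_*\|\ell\|_{\rm in}-\mathbb E_*\|\ell\|_{\rm out}\big).\tag{22}$$

Now condition on the active set and on $(\zeta,\zeta')$, rather than on the data. The functionals $\ell_e$ are then fixed, and the $\chi_e$ are independent and bounded by $9$.

The $\chi_e$ are also centered. Indeed, a cell is active and observed with probability $\pi p$, and it is active and unobserved with the same probability. After the reweighting in $\chi_e$, its two marks are uniform in both cases.

Symmetrization and the Sudakov–Fernique inequality now give
$$\mathbb E\sup_{\mathcal B}\Big|\sum_{e\text{ active}}\chi_e|\ell_e|\Big|\lesssim\mathbb E\sup_{\mathcal B}\Big|\sum_{e\text{ active}}g_e\ell_e\Big|,\tag{23}$$
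where the $g_e$ are independent complex Gaussians.

Let $d_*$ be the maximum degree of the active set. Since $\pi d\ge\log n$, we have $\mathbb E\sqrt{d_*}\lesssim\sqrt{\pi d}$. We bound the two parts of (23) separately.

- *The part involving $\Theta_t$.* This pairs $\Theta_t$ with $\sum_eg_ex_ey_e^\top$, where $x_e=G_t(\zeta^e)\mathbf e_i$ and $y_e=G_t(\zeta^e)\mathbf e_j$. The sum runs over active cells with $\zeta^e$ regular. If it is nonempty, then $\zeta$ is $4\kappa_0$-regular. By (12), $x_e$ and $y_e$ are bounded combinations of columns $i$ and $j$ of $G_t(\zeta)$. Both variance matrices of the series therefore have norm $O(t^{-1/2}\cdot d_*t^{-2})$. Its expected spectral norm is $O(t^{-5/4}\sqrt{d_*\log n})$. The same holds for $\zeta'$.
- *The part involving $L$.* This pairs $L$ with the projection onto $T$ of the array $(g_e\mathbb 1\{e\text{ active}\})$. By incoherence, each entry of this projection has variance $O(d_*/n^2)$. Its expected $\ell_\infty$ norm is $O(n^{-1}\sqrt{d_*\log n})$.

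So (23) is $O(n\sqrt{\pi d\log n})$. Now use (22), Jensen's inequality, Markov's inequality and a union bound over $t_0$. With probability $1-o(1)$ over the data,
$$\sup_{\mathcal B}\big|\mathbb E_*\|\ell\|_{\rm in}-\mathbb E_*\|\ell\|_{\rm out}\big|\lessapprox(\pi d)^{-1/2}.$$
This bound is uniform, so it applies to the data-dependent $\Theta$ of Section D.3. By homogeneity,
$$\big|\mathbb E_*\|\ell\|_{\rm in}-\mathbb E_*\|\ell\|_{\rm out}\big|\lessapprox\mathcal R\qquad\text{for }\ell=q+L\text{ and for }\ell=q-q'.\tag{24}$$

### D.5 Conclusion

Conditional Jensen's inequality gives
$$0\le\mathbb E_*\|q+L\|_{\rm in}-\mathbb E_*\|\bar q+L\|_{\rm in}\le\mathbb E_*\|q-q'\|_{\rm in}.$$
By (24) and (21), the right side is $\lessapprox\mathcal R$. Consider the list
$$\|c(Q)+L\|_{\rm in},\quad\mathbb E_*\|\bar q+L\|_{\rm in},\quad\mathbb E_*\|q+L\|_{\rm in},\quad\mathbb E_*\|q+L\|_{\rm out},\quad\|Q+L\|_{\rm out}.$$
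Consecutive terms differ by $\lessapprox\mathcal R$. This follows in turn from (20), the Jensen bound above, (24) and (21). $\blacksquare$

## E Proof of Lemma 4

Let $\tau_k(y)$ be the Euclidean norm of $y$ after its $k$ largest coordinates in absolute value are deleted. The function $\tau_k$ is $1$-Lipschitz.

**Step 1: a fixed vector.** Fix $y\in\mathbb R^n$, an integer $k\ge0$, and a set $\mathcal I$ of at least $n/2$ rows. We claim that
$$\mathbb P\big\{\|(Wy)_{\mathcal I}\|_2<\tau_k(y)/\log n\big\}\le\exp\big(-c\min\{n,(k+1)d\}\big).\tag{25}$$

By comparison with the harmonic series, there is $k'>k$ such that the $k'$-th largest magnitude $b$ among the coordinates of $y$ obeys $k'b^2\ge\tau_k(y)^2/(2\log n)$.

With probability at least $c\min\{1,pk'\}$, a given row observes $h\ge\max\{1,pk'/2\}$ of the $k'$ largest coordinates. Given such an observation pattern, $|(Wy)_i|\ge cb\sqrt{h/d}$ with probability at least $c$. For bounded $h$, this holds because one noise variable avoids any fixed interval of length $c\sigma$ with probability at least $c$. For large $h$, it follows from the Kolmogorov–Rogozin inequality.

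The rows are independent. By Chernoff's bound, at least $c\min\{n,k'd\}$ rows of $\mathcal I$ have both properties, except with the probability stated in (25). In that case $\|(Wy)_{\mathcal I}\|_2^2\gtrsim k'b^2$, which proves the claim.

**Step 2: all sparse vectors.** Define
$$k_0=0,\qquad k_{l+1}=\big\lfloor\min\{n,(k_l+1)d\}/\log^2n\big\rfloor .$$
This sequence reaches $\lfloor n/\log^2n\rfloor$ in $O(1/\alpha)$ steps. With probability $1-o(1)$, every unit vector $y$ supported on a set $\mathcal S$ of $k_{l+1}$ rows obeys
$$\tau_{k_{l+1}}(W^\top y)\ge\frac{\tau_{k_l}(y)}{\log n}-\frac1n,\qquad\|(WW^\top y)_{\mathcal S^c}\|_2\ge\frac{\tau_{k_{l+1}}(W^\top y)}{\log n}-\frac1n.\tag{26}$$

For the first bound, apply (25) to $W^\top$. For the second, condition on the rows in $\mathcal S$, which determine $W^\top y$, and apply (25) to the remaining rows.

In both cases, take a union bound over $\mathcal S$, over the deleted coordinates, and over an $n^{-2}$-net of vectors $y$. There are $\exp(O(k_{l+1}\log n))$ choices, which (25) absorbs. The bound $\|W\|\le3$ controls the error of the net.

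**Step 3: all vectors.** Put $P=(2+\delta)^2I-WW^\top$. Given $x$, let $y$ be its restriction to the set $\mathcal S$ of its $k_{l+1}$ largest coordinates. Then
$$\|(WW^\top y)_{\mathcal S^c}\|_2\le\|Py\|_2\lesssim\|Px\|_2+\tau_{k_{l+1}}(x).$$
By (26),
$$\tau_{k_l}(x)\lessapprox\tau_{k_{l+1}}(x)+\|Px\|_2+\|x\|_2/n .$$
Iterate this over the $O(1/\alpha)$ steps, and use $\tau_k(x)\le\|x\|_1/\sqrt k$ at the last one. We obtain
$$\|x\|_2\lessapprox n^{-1/2}\|x\|_1+\|Px\|_2.\tag{27}$$
The same holds with $P'=(2+\delta)^2I-W^\top W$ in place of $P$.

**Step 4: matrices.** Apply (27) to $x=Ng$, with $g$ a standard Gaussian vector, and take expectations:
$$\|N\|_{\rm F}\lessapprox n^{-1/2}\sum_i\|N_{i,\cdot}\|_2+\|PN\|_{\rm F}.$$
Next apply the $P'$ version of (27) to each row of $N$:
$$\|N\|_{\rm F}\lessapprox n^{-1}\|N\|_1+\|PN\|_{\rm F}+\|NP'\|_{\rm F}.$$
Both $PN$ and $P'N^\top$ are blocks of $((2+\delta)I+A)HK$. Moreover,
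$$\|HK\|_{\rm F}^2\le5\|K\|\langle H,K\rangle\le10\|N\|_{\rm F}\langle H,K\rangle .$$
Hence
$$\|N\|_{\rm F}\lessapprox n^{-1}\|N\|_1+\sqrt{\|N\|_{\rm F}\langle H,K\rangle},$$
which implies the lemma. $\blacksquare$
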